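# Infinite-Horizon Barrier Certificates from Random Trajectories: A Sharp Smoothness Threshold for Low-Dimensional Attractors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether finitely many finite trajectories can certify that an unknown system in $\mathbb R^n$ is safe for all time. The trajectories start from an unknown distribution and are measured exactly at discrete times. The only prior knowledge is a bound on the vector field and its derivatives up to order $k$. We construct barrier certificates with a distribution-free probabilistic guarantee on the infinite horizon, and study how many trajectories they require.

Suppose that the trajectories start from a density of polynomially bounded variation, keep a margin from the unsafe set, and converge exponentially to an attractor of fixed dimension which they explore, with constants independent of $n$. Let $\sigma\ge1$ be the ratio of the fastest contraction rate to the rate of attraction. If $k>\sigma$, polynomially many trajectories of logarithmic length suffice, and for convergence to equilibria the optimal worst-case number is of order $n^{\lfloor\sigma\rfloor}$. If $k\le\sigma$, every distribution-free method needs exponentially many, even for linear dynamics. For equilibria and $k\ge2$, knowing the bound on the variation of the density removes this obstruction: a number of trajectories independent of $n$, of length $O(n)$, is then enough.

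## I. Introduction

A barrier certificate is valuable because a local condition on it rules out unsafe behaviour at every future time [3]. When no model is available, this condition has to be established from data. For systems known only to be Lipschitz, one can sample the state space densely [4] or simulate from a covering set of initial states [5]. The cost is exponential in the dimension, and related lower bounds are known for reachability [6], [7].

Rickard, Abate and Margellos [1], [2] avoid this cost by treating whole trajectories as independent samples. Their probably approximately correct (PAC) guarantee needs neither access to chosen states nor knowledge of the initial distribution. However, it ends at the horizon $T$ of the recorded trajectories. On that horizon a guarantee can also be obtained by checking the trajectories directly [2], [6]. Beyond it, direct checking gives no information.

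Existing results that go beyond the recorded horizon either weaken the conclusion or assume more. Almost-invariant sets are computed in [8]. The abstractions of [9] extend to infinite behaviours given prior knowledge of how the dynamics transport probability. Monotone systems are treated in [10], and known dynamics with an unknown disturbance distribution in [11]. Like [11], we combine an invariant set with a statistical bound on reaching it. In our setting the invariant set must itself be proved from trajectories that we cannot steer, and these trajectories flatten onto a few slow directions as they converge.

We keep the data model of [1] and determine when it supports an infinite-horizon guarantee without the curse of dimensionality. Our results are the following.

- We give an algorithm whose infinite-horizon PAC guarantee holds for every initial distribution and every system obeying the prior derivative bounds (Theorem 1).
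- Consider instances with a safety margin, an initial density of polynomially bounded variation, and an exponentially attracting, explored attractor of fixed dimension, which may be chaotic. The algorithm succeeds with polynomially many trajectories when the smoothness order $k$ exceeds the stiffness ratio $\sigma$ (Theorem 2).
- This threshold is exact in the worst case. For $k\le\sigma$ every distribution-free method needs exponentially many trajectories. For $k>\sigma$ and convergence to equilibria, the exponent $\lfloor\sigma\rfloor$ is optimal (Theorem 3, Corollary 1).
- For convergence to equilibria and $k\ge2$, a known bound on the variation of the initial density makes the number of trajectories independent of $n$ (Theorem 4). Being distribution-free can therefore carry an exponential price.

A ratio of this kind is known to govern the smoothness class in which slow invariant manifolds are unique [12], [13]. Our lower bounds exploit this non-uniqueness. We are not aware of earlier work that links the ratio to the sample complexity of verification.

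*Notation.* We use Euclidean norms and the induced operator norms, and $\mathbb B(x,r)$ is a closed ball. $\Pi_m$ denotes the real polynomials of degree at most $m$. If $\mathbb P$ has density $p$, then $\operatorname{var}(\mathbb P)=\int|\nabla p|$, understood as the total variation of the distributional gradient. For the uniform distribution on a unit ball it equals $n$.

## II. Safety and Barrier Certificates

Consider the system
$$\dot x=f(x),\qquad x\in\mathbb R^n, \tag{1}$$
with flow $\varphi_t$ and a known closed unsafe set $X_U$.

**Assumption 1 (Smoothness).** An integer $k\ge1$ and a constant $L\ge1$ are known such that $|f|\le L$ and $f,Df,\dots,D^{k-1}f$ are $L$-Lipschitz. We denote this class by $\mathcal F_k(L)$.

**Property 1 (Infinite-Horizon Safety).** A trajectory is *safe* if $x(t)\notin X_U$ for all $t\ge0$.

We record a trajectory at the times $0,h,2h,\dots,T$. Let $\tau>0$ be a multiple of $h$. As with the recurrent certificates of [5], we ask only for a return after time $\tau$. We call $B$ a *barrier certificate* if, whenever $B(x)\le0$,
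$$B(\varphi_\tau(x))\le0\quad\text{and}\quad \varphi_t(x)\notin X_U\ \text{ for all }t\in[0,\tau]. \tag{2}$$
We say that $B$ *certifies* a recorded trajectory if
$$\min_{t\in\{0,h,\dots,T\}}\operatorname{dist}(x(t),X_U)>Lh\quad\text{and}\quad B(x(T))\le0. \tag{3}$$

**Proposition 1.** A trajectory certified by a barrier certificate is safe.

*Proof.* Every state on $[0,T]$ is within $Lh$ of a recorded one, so it lies outside $X_U$. Applying (2) at the times $T,T+\tau,T+2\tau,\dots$ covers $[T,\infty)$. ∎

## III. Data-Driven Certificate Synthesis

The data are $N$ exactly recorded trajectories whose initial states are drawn independently from an unknown distribution $\mathbb P$, with support $X_I$. We wish to bound the *risk*
$$R(f,\mathbb P)=\mathbb P\{x:\ \varphi_t(x)\in X_U\text{ for some }t\ge0\}.$$

**Definition 1 (Sound Verifier).** A verifier is a possibly randomised rule that receives the data and either accepts or abstains. It is *$(\varepsilon,\beta)$-sound* if it accepts with probability at most $\beta$ for every $f\in\mathcal F_k(L)$ and every $\mathbb P$ with $R(f,\mathbb P)>\varepsilon$.

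Throughout, $\varepsilon,\beta\in(0,1)$. As in [1], soundness is required for all distributions.

### A. Infinite-Horizon Guarantees

For $u<N$, let $\bar\varepsilon(u,\beta,N)$ be the solution $p\in(0,1)$ of
$$\sum_{i=0}^u\binom Ni p^i(1-p)^{N-i}=\beta,$$
and set $\bar\varepsilon(N,\beta,N)=1$. This is the Clopper–Pearson bound [14]. It increases with $u$, and if $u^\star$ is binomial with parameters $N,p$, then $p\le\bar\varepsilon(u^\star,\beta,N)$ with probability at least $1-\beta$.

Algorithm 1, given in Section IV, returns a function $B$ and the number $u$ of trajectories that $B$ does not certify.

**Theorem 1 (Distribution-Free Guarantee).** Let $k\ge2$. For every $f\in\mathcal F_k(L)$ and every $\mathbb P$,
$$\mathbb P^N\{R(f,\mathbb P)\le\bar\varepsilon(u,\beta,N)\}\ge1-\beta .$$
This remains true if the parameters of Algorithm 1 are tuned on the same data. In particular, accepting when $\bar\varepsilon(u,\beta,N)\le\varepsilon$ is $(\varepsilon,\beta)$-sound.

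*Proof.* By Proposition 2 below, $B$ is always a barrier certificate. By Proposition 1, the number $u^\star$ of unsafe sampled trajectories is therefore at most $u$. Since $u^\star$ is binomial with parameters $N$ and $R(f,\mathbb P)$, the claim follows. ∎

The real question is how much data is needed before the algorithm accepts. We answer it for the following class. Membership of the class does not need to be checked, since Theorem 1 does not depend on it.

**Definition 2 (Regular Instance).** Fix $\Lambda\ge\lambda>0$, $d\ge0$, $c,I\ge1$ and a function $W:(0,1]\to[1,\infty)$. A pair $(f,\mathbb P)$ with $f\in\mathcal F_k(L)$ and compact $X_I$ is *regular* if there is a compact invariant set $A$ with the following properties.

- **(R1) Dimension.** For every $r\in(0,1]$, at most $cr^{-d}$ balls of radius $r$ centred in $A$ cover $A$.
- **(R2) Rates.** We have $\operatorname{dist}(x,A)\le c$ on $X_I$. There is an open forward-invariant set $U$, containing $X_I$ and the closed $1/c$-neighbourhood of $A$, such that for all $x\in U$ and $t\ge0$,
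$$\operatorname{dist}(\varphi_t(x),A)\le ce^{-\lambda t}\operatorname{dist}(x,A),\qquad \|D\varphi_t(x)^{-1}\|\le ce^{\Lambda t}.$$
- **(R3) Exploration.** For all $a\in A$, $r\in(0,1]$ and $t\ge W(r)$, a random trajectory visits $\mathbb B(a,r)$ during $[t,t+W(r)]$ with probability at least $1/W(r)$.
- **(R4) Density.** We have $\operatorname{var}(\mathbb P)\le I$.
- **(R5) Margin.** We have $\operatorname{dist}(A,X_U)\ge1/c$, and the probability that a trajectory ever comes closer than $1/c$ to $X_U$ is at most $\varepsilon/4$.

We call $\sigma=\Lambda/\lambda$ the *stiffness ratio*.

**Theorem 2 (Polynomial Sample Complexity).** Let $k>\sigma$ and $m=\lfloor\sigma\rfloor$. There are a constant $C$, a period $h$ and parameters for Algorithm 1, all depending only on $(k,L,\lambda,\Lambda,d,c,W)$, such that every regular instance is accepted with probability at least $1-\beta$ provided that $T\ge C\log(2nI)$ and
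$$N\ \ge\ C\Big(n^{m}\big(n^{5m+4}I\big)^{\frac{d}{m+1-\sigma}}+\frac1\varepsilon\Big)\log\frac2\beta . \tag{4}$$
If instead $2\le k\le\sigma$, the same holds with the first term in the bracket replaced by $(2nI)^{Cn}$.

The proof is in Appendix B. The idea is that when the trajectories are at distance $r$ from $A$, their distribution still has thickness about $r^\sigma$ or more in every direction. A local polynomial of degree $m$ reproduces the flow up to an error $r^{m+1}$. The Jacobian can therefore be recovered up to an error of order $r^{m+1-\sigma}$, which vanishes with $r$ precisely when $m+1>\sigma$.

### B. Lower Bounds

Write $x=(y,z)\in\mathbb R^{n-1}\times\mathbb R$ and let $X_U=\{z\ge3\}$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,16]$ and to $0$ on $[25,\infty)$. For $s\ge1$, define
$$f_s(y,z)=\chi(|x|^2)\,(-y,\,-sz). \tag{5}$$
This system is linear on the ball of radius $4$, which contains every trajectory considered below.

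**Theorem 3 (Lower Bounds).** Fix $k\ge1$ and $s\ge1$. There are constants $L_0(k,s)$ and $C_s$ such that the following holds for $L\ge L_0$, $n\ge2$, every $h$, every finite $T$ and every $(\varepsilon,\beta)$-sound verifier.

**(a)** If $s\ge k$ and $N\le e^{n/32}/20$, there is a distribution with $\operatorname{var}(\mathbb P)\le C_sn$ for which $(f_s,\mathbb P)$ is accepted with probability at most $\beta+1/16$.

**(b)** If $s$ is an integer and $N\le\binom{n+s-2}{s}$, there is a distribution with $\operatorname{var}(\mathbb P)\le n^{C_s}$ for which $(f_s,\mathbb P)$ is accepted with probability at most $\beta+1/16$.

Both instances have zero risk. They are regular with $A=\{0\}$, $\lambda=1$, $\Lambda=s$, $d=0$, $c=3$ and $W(r)=1+\log(3/r)$.

**Corollary 1 (Sharp Threshold).** Fix $k$, $\sigma\ge1$ and a sufficiently large $L$, and let $\varepsilon\le1/4$. Consider the regular instances with the parameters just listed, except that $\Lambda=\sigma$, and with $I=n^{C}$ for a sufficiently large fixed $C$. Let $N^\star$ be the least $N$ for which some $(\varepsilon,1/4)$-sound verifier accepts each of them with probability at least $3/4$. Then
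$$N^\star=\Theta\big(n^{\lfloor\sigma\rfloor}+1/\varepsilon\big)\quad\text{if }k>\sigma,\qquad\qquad N^\star\ge e^{n/32}/20\quad\text{if }k\le\sigma .$$
For $2\le k\le\sigma$ we also have $N^\star\le e^{O(n\log n)}+O(1/\varepsilon)$.

Both results are proved in Appendix C. Since $\sigma\ge1$, a Lipschitz bound alone ($k=1$) always falls in the exponential regime.

### C. Using Knowledge of the Distribution

The unsafe instances behind Theorem 3 have initial distributions concentrated on a hypersurface. If the verifier is allowed to exclude these, the threshold disappears for equilibria. Algorithm 2, given in Section IV, uses a known bound $I$ and returns a number $u$ of uncertified trajectories.

**Theorem 4 (Dimension-Free Sample Size).**

**(a)** For every $f\in\mathcal F_2(L)$ and every $\mathbb P$ with $\operatorname{var}(\mathbb P)\le I$, the output of Algorithm 2 satisfies
$$\mathbb P^N\{R(f,\mathbb P)\le\bar\varepsilon(u,\beta/2,N)\}\ge1-\beta .$$

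**(b)** There is a constant $C=C(L,\lambda,c)$ such that, for
$$N\ge\frac C\varepsilon\log\frac2\beta,$$
the parameters of Algorithm 2 can be chosen with $T\le C\big(n+\log(IN/\beta)\big)$ so that every regular instance with $k=2$ and $d=0$ gives $\bar\varepsilon(u,\beta/2,N)\le\varepsilon$ with probability at least $1-\beta$. There is no restriction on $\sigma$.

The proof is in Appendix D. It uses the random initial state to probe all directions at once, an idea familiar from the randomised power method [15] and from escaping saddle points [16].

## IV. Certificate Synthesis

### A. Certificate Synthesis Algorithm

Fix a degree $m\in\{1,\dots,k-1\}$ and let $F=\varphi_\tau$. Let $G\ge1$ bound the Lipschitz constants of $F,DF,\dots,D^mF$. The variational equations and Grönwall's inequality give such a $G$ in terms of $(m,L,\tau)$ only. Let $\mathcal D$ be the set of states recorded up to time $T-\tau$, so that $F$ is known on $\mathcal D$.

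We estimate Jacobians by a minimal numerical differentiation formula [17]. For $z\in\mathcal D$, solve the linear programme
$$e(z)=\min_{w_y\in\mathbb R^n}\Big\{\sum_{y\in\mathcal D}\|w_y\|_1|y-z|^{m+1}:\ \sum_{y\in\mathcal D}Q(y)\,w_y=\nabla Q(z)\ \text{ for all }Q\in\Pi_m\Big\}, \tag{6}$$
with $e(z)=\infty$ if it is infeasible. Adding data can only decrease $e(z)$.

Set $J(z)=\sum_yF(y)w_y^\top$. This formula is exact on the degree-$m$ Taylor polynomial of $F$ at $z$, and the Taylor remainder at $y$ has norm at most $G|y-z|^{m+1}$. Hence
$$\|J(z)-DF(z)\|\le G\,e(z). \tag{7}$$

> **Algorithm 1: Certificate Synthesis with Discarding**
>
> *Parameters:* $m$, $\tau$, a radius $0<\rho\le1/(100G)$ and an integer $q\ge1$.
>
> 1. Let $Z$ be the set of $z\in\mathcal D$ such that:
>    - (i) $G\,e(z)\le1/100$;
>    - (ii) at most $q$ singular values of $J(z)$ exceed $1/4$;
>    - (iii) the recorded states from $z$ to $F(z)$ are farther than $Lh+e^{L\tau}\rho$ from $X_U$.
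> 2. For each $z\in Z$, consider the ball of radius $\rho$ in the span of the leading $\min\{q,n\}$ right singular vectors of $J(z)$. Take a $\rho/(8G)$-net inside this ball, and let $V(z)$ be its image under $J(z)$.
> 3. While some $z\in Z$ and $v\in V(z)$ satisfy $\operatorname{dist}(F(z)+v,Z)>\rho/4$, discard $z$ from $Z$.
> 4. Return $B=\operatorname{dist}(\cdot,Z)-\rho$, taken as $+\infty$ if $Z$ is empty, and the number $u$ of trajectories violating (3).

**Proposition 2.** For every $f\in\mathcal F_k(L)$ and every data set, the function $B$ returned by Algorithm 1 satisfies (2).

*Proof.* Let $|x-z|\le\rho$ with $z\in Z$. By (7), condition (i) and Taylor's theorem,
$$|F(x)-F(z)-J(z)(x-z)|\le\rho/100+G\rho^2/2\le\rho/50. \tag{8}$$
Split $x-z$ into its component in the leading singular subspace and a remainder. By (ii), $J(z)$ maps the remainder to a vector of norm at most $\rho/4$. Since $\|J(z)\|\le2G$, it maps the first component to within $\rho/4$ of some $v\in V(z)$. After step 3 we therefore have
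$$\operatorname{dist}(F(x),Z)\le\rho/50+\rho/2+\rho/4<\rho .$$
Finally, for $t\le\tau$ the state $\varphi_t(x)$ is within $e^{L\tau}\rho$ of $\varphi_t(z)$, which is within $Lh$ of a recorded state. By (iii), it lies outside $X_U$. ∎

The nets can be chosen with at most $(17G)^q$ points. For fixed $m$, $q$ and $G$, the algorithm therefore uses polynomially many linear programmes of polynomial size, singular value decompositions and distance evaluations. It never grids the state space.

### B. Certification by Coalescence

The second algorithm fits no model. It only checks whether two independent trajectories approach the same point. For $\mu\in(0,L]$ and $h\le1/(2L)$, set
$$\kappa=\frac{(96L/\mu)^{2n}}{L},\qquad \delta=\min\Big\{\frac1{8\kappa L},\,Lh\Big\}.$$
Before seeing the data, choose multiples $t_0$ and $T\ge t_0+1/L$ of $h$ such that
$$e^{-\mu t_0}\Big(9+\frac4h\sqrt{8\kappa/\mu}\Big)<\delta,\qquad 8\sqrt{\kappa L}\,(I+n)\,e^{Lt_0-\mu T/2}\le\frac{\beta}{2N^2}. \tag{9}$$
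A trajectory *settles at* $z$ if $|x(t)-z|\le e^{-\mu t}$ at every recording time $t\in[t_0,T]$.

> **Algorithm 2: Certification by Coalescence**
>
> 1. Certify trajectory $i$ if all its recorded states are farther than $3Lh$ from $X_U$ and it settles at $x^l(T)$ for some $l\ne i$.
> 2. Return the number $u$ of uncertified trajectories.

## V. Examples

Our examples are analytical; we report no numerical experiments.

Consider a gradient flow $f=-\nabla V$ in $\mathcal F_k(L)$, with $\lambda\,\mathrm{Id}\preceq\nabla^2V\preceq\Lambda\,\mathrm{Id}$ on a ball of fixed radius centred at the minimiser, and with $X_I$ in the interior of that ball. Conditions (R1)–(R3) hold with $d=0$ and constants independent of $n$. The stiffness ratio is the condition number $\Lambda/\lambda$. The system (5) is of this kind, although the verifier is not told so. For $k=3$, fixed $\varepsilon$ and $\beta=1/4$, the worst-case number of trajectories in the setting of Corollary 1 is as follows.

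| Stiffness ratio | Distribution-free | Variation bound known |
|---|---|---|
| $1\le\sigma<2$ | $\Theta(n)$ | $O(1)$ |
| $2\le\sigma<3$ | $\Theta(n^2)$ | $O(1)$ |
| $\sigma\ge3$ | between $e^{\Omega(n)}$ and $e^{O(n\log n)}$ | $O(1)$ |

Theorem 2 also covers hyperbolic stable periodic orbits ($d=1$) and exponentially attracting quasi-periodic tori. In these cases (R3) holds because all sufficiently long orbit segments are $r$-dense in $A$. It also applies to mixing hyperbolic attractors, where (R3) follows from the convergence of absolutely continuous distributions to a measure with full support on $A$ [18].

The results have limitations. Measurements are exact, and Algorithm 2 uses a precision that is exponential in $n$. The constants are not optimised, and they grow exponentially with $L\tau$. For $d>0$ we do not claim that the exponent in (4) is optimal.

## VI. Conclusion

Finite random trajectories can certify safety for all time. For regular instances with fixed constants and polynomially bounded variation, the worst-case distribution-free cost is polynomial in the dimension when smoothness exceeds stiffness, and at least exponential otherwise. For equilibria, a known bound on the variation of the initial density makes the number of trajectories independent of the dimension. It remains open whether such a bound removes the threshold for attractors of positive dimension.

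## Appendix

### A. Three Lemmas

We use two standard facts about densities of bounded variation [19]. The functional $\operatorname{var}$ is lower semicontinuous in $L^1$ and does not increase under mollification. Also, integrating the one-dimensional variation of $p$ over all lines parallel to a fixed direction gives at most $\operatorname{var}(\mathbb P)$.

The first lemma adapts an anti-concentration inequality that Kane [20] proved for Gaussian measures.

**Lemma 1.** Let $\operatorname{var}(\mathbb P)\le I$. Partition $\mathbb R^n$ by an axis-parallel grid of cubes of side $b$, or use a single cell and set $1/b=0$. If $Q$ agrees on each cell with an element of $\Pi_m$, then for every coordinate $l$ and all $\eta,\eta'>0$,
$$\mathbb P\{|Q|\le\eta,\ |\partial_lQ|\ge\eta'\}\le2m\,\frac{\eta}{\eta'}\Big(I+\frac1b\Big).$$
Moreover, a closed set that meets every line parallel to a fixed direction in a set of diameter at most $\ell$ has probability at most $\ell I$.

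*Proof.* Restrict to the part of a line in direction $l$ that lies in one cell. A nonconstant polynomial takes each value at most $m$ times, so the integral of $|\partial_lQ|$ over $\{|Q|\le\eta\}$ is at most $2m\eta$. The event therefore has length at most $2m\eta/\eta'$ there.

On the same segment, the essential supremum of $p$ is at most its mean plus its variation. On a whole line it is at most its variation. Summing over cells and integrating over lines gives the first claim. The second follows in the same way from the bound on a whole line. ∎

**Lemma 2.** Let $f\in\mathcal F_2(L)$. Suppose that $\|D\varphi_t(x)^{-1}\|\le ce^{\Lambda t}$ on an open forward-invariant set $U$, which is either $\mathbb R^n$ or contains the compact support of $\mathbb P$. Then the law $\mathbb P_t$ of $x(t)$ satisfies
$$\operatorname{var}(\mathbb P_t)\le ce^{\Lambda t}\big(\operatorname{var}(\mathbb P)+nL/\Lambda\big).$$

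*Proof.* By mollification and lower semicontinuity, we may assume that $p$ is smooth and supported in $U$. Liouville's formula gives
$$p_t(y)=p(\varphi_{-t}(y))\exp\Big(-\int_0^t\operatorname{div}f(\varphi_{-s}(y))\,ds\Big).$$
For $y\in\varphi_t(U)$ and $s\le t$ we have $\varphi_{-s}(y)\in U$, and hence $\|D\varphi_{-s}(y)\|\le ce^{\Lambda s}$. The function $\operatorname{div}f$ is $nL$-Lipschitz. Differentiating almost everywhere and changing variables, the first factor contributes at most $ce^{\Lambda t}\int|\nabla p|$ to $\int|\nabla p_t|$. The second contributes at most $nL\int_0^tce^{\Lambda s}ds$. ∎

**Lemma 3 (Excitation).** Let $m\ge1$, $\nu=\dim\Pi_m\le(2n)^m$ and $\theta\in(0,1)$. Let $y_0,\dots,y_M$ be independent samples from a distribution of variation at most $I'$, supported in $K$ balls of radius $r$. If $M+1\ge K\nu/\theta$, then with probability at least $1-3\theta$ the programme (6) on these points satisfies
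$$e(y_0)\le C(m,\theta)\,n^{5m+3}\,r^{m+1}\,(I'+1/r).$$

*Proof.* *Step 1: localisation.* Let $b=2nr/\theta$. A uniformly shifted grid of side $b$ cuts a given ball with probability at most $\theta$. Assign each point of the support to one ball that contains it. For some shift, the mass assigned to cut balls is at most $\theta$. Thus there are at most $K$ cubes, which we call *marked*, of total mass at least $1-\theta$.

*Step 2: leaving one sample out.* Call a sample $y_i$ in a marked cube *exposed* if some $Q\in\Pi_m$ satisfies
$$|Q(y_i)|>\nu\max\{|Q(y_j)|:\ j\ne i,\ y_j\text{ in the same cube}\},$$
where an empty maximum is zero.

Within a cube, represent each sample by its vector of monomials. Among these vectors choose a basis of their span with maximal volume. By Cramer's rule, every other vector is a combination of the basis with coefficients in $[-1,1]$, so the corresponding sample is not exposed. Hence at most $K\nu$ samples are exposed. By exchangeability, $y_0$ is exposed with probability at most $\theta$.

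*Step 3: bounding the weights.* Condition on $y_1,\dots,y_M$. Suppose that some nonzero $Q\in\Pi_m$ vanishes on all of these points that lie in a given marked cube. If $y_0$ falls in that cube, it is almost surely exposed, because the zero set of $Q$ is null.

In every other marked cube, choose $\nu$ of the points so as to maximise the modulus of their Vandermonde determinant. By Cramer's rule, their Lagrange polynomials $\ell_1,\dots,\ell_\nu$ are bounded by $1$ at all of $y_1,\dots,y_M$ in that cube. Regard each $\ell_j$ as a piecewise polynomial, equal to zero on the remaining cubes.

If $y_0$ lies in a marked cube and is not exposed, then $|\ell_j(y_0)|\le\nu$ for all $j$. Apply Lemma 1 to every pair $(j,l)$ with
$$\eta=\nu,\qquad \eta'=2mn\nu^2(I'+1/b)/\theta .$$
Outside a further event of probability $\theta$, we obtain $|\partial_l\ell_j(y_0)|\le\eta'$ for all $j$ and $l$.

The weights $\nabla\ell_j(y_0)$ at the chosen points are feasible in (6), and those points lie within $b\sqrt n$ of $y_0$. Therefore $e(y_0)\le\nu n\eta'(b\sqrt n)^{m+1}$. The resulting power of $n$ is $4.5m+3.5\le5m+3$. ∎

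### B. Proof of Theorem 2

Below, $C$ denotes constants that depend only on $(k,L,\lambda,\Lambda,d,c,W)$. We first treat $k>\sigma$, so that $1\le m\le k-1$.

*Step 1: parameters.* Choose $\tau$ with $ce^{-\lambda\tau}\le1/100$; this fixes $G$. Choose $\rho\le1/(100G)$ with
$$(c+1+e^{L\tau})\rho<1/c. \tag{10}$$
Choose $h$ dividing $\tau$ with $Lh\le\rho/100$. By (R1), there is a $\rho/100$-net $A_0\subset A$ of size at most $K_0=c(100/\rho)^d$. Take $q\ge1$ with $5^q\ge K_0$, and set
$$W_0=W(\rho/100),\qquad \theta=\frac1{6W_0(W_0/h+1)} .$$

*Step 2: accurate Jacobians near the attractor.* For a multiple $t_0\ge W_0$ of $h$, write $r=c^2e^{-\lambda t_0}$, and suppose that $r\le\rho/2$. Let $t\in[t_0,t_0+W_0]$. By (R1) and (R2), $\mathbb P_t$ is supported in at most $cr^{-d}$ balls of radius $2r$. By Lemma 2,
$$\operatorname{var}(\mathbb P_t)\le CnIe^{\Lambda t_0}\le C'nIr^{-\sigma}.$$
Since $\sigma\ge1$, the bound in Lemma 3 is at most
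$$Cn^{5m+4}I\,r^{m+1-\sigma}. \tag{11}$$
Take the least such $t_0$ for which (11) is at most $1/(100G)$. Then
$$t_0\le C\log(2nI),\qquad 1/r\le C\big(n^{5m+4}I\big)^{1/(m+1-\sigma)}.$$
We require $T\ge t_0+W_0+\tau$.

For the analysis only, divide the trajectories into disjoint groups of size $\lceil cr^{-d}\nu/\theta\rceil$. Fix a group and a point $a\in A_0$. Apply Lemma 3 at each of the at most $W_0/h+1$ recording times in $[t_0,t_0+W_0]$. With probability at least $1-1/(2W_0)$, the first trajectory of the group satisfies condition (i) at all of these times.

By (R3), that trajectory visits $\mathbb B(a,\rho/100)$ in this window with probability at least $1/W_0$. The preceding recorded state is then within $\rho/50$ of $a$. So with probability at least $1/(2W_0)$, the group provides a state $z_a$ satisfying (i) and $|z_a-a|\le\rho/50$.

By (4), there are at least $2W_0\log(2K_0/\beta)$ independent groups. With probability at least $1-\beta/2$, such a state therefore exists for every $a\in A_0$. Assume this, and let $Z^\star=\{z_a:a\in A_0\}$.

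*Step 3: the set $Z^\star$ is not discarded.* Let $z\in Z^\star$ and $|x-z|\le\rho$. Then $\operatorname{dist}(x,A)\le2\rho\le1/c$, so (R2) gives $\operatorname{dist}(F(x),A)\le\rho/50$. Inequality (8) uses only condition (i). It shows that every point of the ellipsoid
$$E_z=F(z)+J(z)\,\mathbb B(0,\rho)$$
is within $\rho/50+\rho/50+\rho/100=\rho/20$ of $A_0$.

If (ii) failed, $E_z$ would contain a $(q+1)$-dimensional ball of radius $\rho/4$. Covering that ball by $K_0$ balls of radius $\rho/20$ forces $K_0\ge5^{q+1}$, a contradiction.

The forward orbit of $z$ stays within $c\rho$ of $A$, so (iii) follows from (R5) and (10). Thus $Z^\star$ passes step 1 of the algorithm.

Finally, $F(z)+V(z)\subset E_z$, and every point of $E_z$ is within $\rho/20+\rho/50<\rho/4$ of $Z^\star$. No element of $Z^\star$ can therefore be the first of them to be discarded, and the final set $Z$ contains $Z^\star$.

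*Step 4: acceptance.* Every $x^i(T)$ is within $r\le\rho/2$ of $A$, and hence within $\rho$ of $Z^\star$. Since $Lh<1/c$, only trajectories that come closer than $1/c$ to $X_U$ can be uncertified. By (R5) and Chernoff's bound, their number exceeds $\varepsilon N/2$ with probability at most $e^{-\varepsilon N/12}\le\beta/2$.

A binomial variable with parameters $N,\varepsilon$ is at most $\varepsilon N/2$ with probability at most $e^{-\varepsilon N/8}\le\beta$. Hence $u\le\varepsilon N/2$ implies $\bar\varepsilon(u,\beta,N)\le\varepsilon$.

*The case $2\le k\le\sigma$.* Take $m=1$ and a fixed $t_0\ge W_0$ with $c^2e^{-\lambda t_0}\le\rho/2$. In the window $[t_0,t_0+W_0]$ we have $\operatorname{var}(\mathbb P_t)\le CnI$. The support of $\mathbb P_t$ lies in at most $c$ balls of radius $2$, and hence in at most $c(5/r')^n$ balls of any radius $r'\le1$. Lemma 3 gives condition (i) for $r'=1/(Cn^8I)$, with groups of size at most $(2nI)^{Cn}$. The rest of the argument is unchanged. ∎

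### C. Proofs of Theorem 3 and Corollary 1

Let $\mathbb P^y$ be the uniform distribution on $\{1/2\le|y|\le1\}\subset\mathbb R^{n-1}$. Its variation is the ratio of surface area to volume, which is at most $4n$. The distributions used below are supported in $\{|y|\le1,\ |z|\le2\}$. The stated regularity parameters then follow directly from (5), with $U$ the open ball of radius $4$.

*An unsafe system with the same trajectories.* Let $H:\mathbb R^{n-1}\to\mathbb R$ be positively homogeneous of degree $s$. Suppose that $|H|\le1$ on the unit ball, and that $H,\dots,D^{k-1}H$ are Lipschitz on $\mathbb B(0,5)$ with constants depending only on $k$ and $s$.

Set $r=e^{-T}/2$ and $\gamma(y)=r^k\chi(25|y|^2/r^2)$. The derivatives of $\gamma$ up to order $k$ are bounded independently of $r$ and $n$. Define
$$g_H(y,z)=\chi(|x|^2)\,\big(-y,\ -sH(y)+\gamma(y)\big).$$
For a suitable $L_0(k,s)$, both $f_s$ and $g_H$ belong to $\mathcal F_k(L_0)$.

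Start $g_H$ at $(y_0,H(y_0))$ with $1/2\le|y_0|\le1$. Until it reaches $X_U$, the solution is
$$y(t)=e^{-t}y_0,\qquad z(t)=e^{-st}H(y_0)+\int_0^t\gamma(y(t'))\,dt'.$$
The integral vanishes for $t\le T$, so the trajectory coincides with that of $f_s$ on $[0,T]$. For large $t$ the integrand equals $r^k>0$, so the trajectory does reach $X_U$.

Consequently, every distribution $\mathbb P'$ on this graph has $R(g_H,\mathbb P')=1$ and produces the same data under $g_H$ as under $f_s$. Soundness gives
$$\Pr\{\text{the verifier accepts }(f_s,\mathbb P')\}\le\beta. \tag{12}$$
It remains to choose random graphs whose samples resemble those of a regular instance.

*Proof of (a).* Let $\mathbb P$ be the law of $(y,\zeta|y|^s)$, where $y\sim\mathbb P^y$ and $\zeta$ is independent and uniform on $[-1,1]$. Its density is that of $\mathbb P^y$ multiplied by $\mathbf 1\{|z|\le|y|^s\}/(2|y|^s)$. Hence $\operatorname{var}(\mathbb P)\le C_sn$.

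Let $K=\lfloor e^{(n-1)/16}/4\rfloor$. Draw independent uniform unit vectors $v_1,\dots,v_K\in\mathbb R^{n-1}$ and independent uniform numbers $\zeta_1,\dots,\zeta_K\in[-1,1]$. For $i\ne j$, the spherical cap bound [21, Lemma 2.2] gives $\Pr\{\langle v_i,v_j\rangle>1/2\}\le e^{-(n-1)/8}$. With probability at least $31/32$, all these inner products are therefore at most $1/2$.

On this event the caps $\{v:|v|=1,\ \langle v,v_j\rangle\ge0.9\}$ are disjoint. Fix a smooth $\omega:\mathbb R\to[0,1]$ equal to $0$ below $0.9$ and to $1$ above $0.95$, and put
$$H(y)=|y|^s\sum_{j=1}^K\zeta_j\,\omega\big(\langle v_j,y\rangle/|y|\big),\qquad H(0)=0 .$$
Near any $y\ne0$ at most one term is nonzero. Hence $\|D^iH(y)\|\le C(k,s)|y|^{s-i}$ for $i\le k$. Because $s\ge k$, the function $H$ has the required smoothness.

Define $\mathbb P'$ as follows. Pick an index $j$ uniformly, draw $y$ from $\mathbb P^y$ conditioned on $\langle v_j,y\rangle\ge0.95|y|$, and output $(y,\zeta_j|y|^s)$. This distribution has no atoms. On the event above it is supported on the graph of $H$, so (12) applies.

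The bound on $N$ implies $N\le\sqrt K/4$, so the $N$ sampled indices are distinct with probability at least $31/32$. Given distinct indices, and averaging over the $v_j$ and $\zeta_j$, rotation invariance shows that the $N$ initial states are independent with law $\mathbb P$. The verifier therefore accepts $(f_s,\mathbb P)$ with probability at most $\beta+1/32+1/32$.

*Proof of (b).* Let $\nu'=\binom{n+s-2}{s}$ be the number of monomials of degree $s$ in $y$. Let $H$ be a homogeneous polynomial of degree $s$ with independent coefficients, uniform on $[-1/\nu',1/\nu']$. Each monomial is a product of $s$ linear forms of norm one, so $H$ satisfies the required bounds.

For $\delta\in[0,1]$, let $\mathbb P_{H,\delta}$ be the law of $(y,H(y)+\delta\zeta)$, with $y$ and $\zeta$ as in (a). For $\delta>0$ we have $\operatorname{var}(\mathbb P_{H,\delta})\le4n+(1+s)/\delta$, while (12) applies to $\mathbb P_{H,0}$. Set
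$$\theta=\frac1{256s^2n\nu'},\qquad \delta=\frac{\theta^s}{16\nu'^3}.$$
Then the variation is at most $n^{C_s}$.

We claim that, with probability at least $31/32$ over $y_1,\dots,y_N\sim\mathbb P^y$, there are homogeneous polynomials $Q_i$ of degree $s$ with $Q_i(y_j)=\mathbf 1\{i=j\}$ and all coefficients bounded by $\theta^{-s}$.

To see this, fix $i$ and condition on the other points. Since $N-1<\nu'$, some nonzero homogeneous $Q$ of degree $s$ vanishes at all of them. Normalise $Q$ so that its largest coefficient has modulus $1$. Differentiating along the corresponding monomial gives a chain $Q=Q^{(0)},Q^{(1)},\dots,Q^{(s)}$. Each member is a first partial derivative of the previous one, and $Q^{(s)}$ is a constant of modulus at least $1$.

If $|Q(y_i)|\le\theta^s$, then for some $j\in\{1,\dots,s\}$,
$$|Q^{(j-1)}(y_i)|\le\theta^{s-j+1}\quad\text{and}\quad|Q^{(j)}(y_i)|\ge\theta^{s-j}.$$
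By Lemma 1 this has probability at most $s\cdot2s\theta\cdot4n$. A union bound over $i$ gives at most $1/32$. Taking $Q_i=Q/Q(y_i)$ proves the claim.

Now condition on such $y_i$ and on the $\zeta_i$. Adding $\delta\zeta_i$ to each value $H(y_i)$ has the same effect as replacing $H$ by $H+\delta\sum_i\zeta_iQ_i$. This shifts each coefficient by at most $\delta\nu'\theta^{-s}$. It therefore changes the uniform law of the coefficients by at most $\delta\nu'^3\theta^{-s}/2=1/32$ in total variation.

Averaged over $H$, the laws $\mathbb P_{H,\delta}^N$ and $\mathbb P_{H,0}^N$ are thus within $1/16$ in total variation. By (12), there is an $H$ for which $(f_s,\mathbb P_{H,\delta})$ is accepted with probability at most $\beta+1/16$. ∎

*Proof of Corollary 1.* The upper bounds are Theorem 2 with $d=0$. The exponential lower bound is Theorem 3(a) with $s=\sigma$. The bound $\Omega(n^{\lfloor\sigma\rfloor})$ is Theorem 3(b) with $s=\lfloor\sigma\rfloor$, whose instance is also regular with $\Lambda=\sigma$.

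For the term $1/\varepsilon$, take a regular instance and replace $\mathbb P$ by a mixture that puts mass $2\varepsilon$ on a point of $X_U$. The new instance has risk above $\varepsilon$, and it is accepted with probability at least $\frac34(1-2\varepsilon N)$. Soundness then forces $N\ge1/(3\varepsilon)$. ∎

### D. Proof of Theorem 4

We need a quantitative form of the classical inertia theorem for the Lyapunov equation.

**Lemma 4.** Let $J$ be a real $n\times n$ matrix with $\|J\|\le L$. There are $a\in[\mu/4,\mu/2]$ and a symmetric matrix $S$ with $\|S\|\le\kappa$ such that $M=J+a\,\mathrm{Id}$ satisfies $M^\top S+SM\succeq\frac12\mathrm{Id}$.

*Proof.* Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $J$. By Chebyshev's theorem, the monic polynomial $a\mapsto\prod_j(a+\operatorname{Re}\lambda_j)$ has modulus at least $(\mu/16)^n$ at some point $a\in[\mu/4,\mu/2]$. For this $a$ we have $|\det(i\omega-M)|\ge(\mu/16)^n$ for all real $\omega$, and $\|M\|\le2L$.

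Using $\|X^{-1}\|\le\|X\|^{n-1}/|\det X|$, the norm of $(i\omega-M)^{-1}$ is at most $(96L/\mu)^n/(6L)$ for $|\omega|\le4L$. For $|\omega|>4L$ it is at most $2/|\omega|$. Hence
$$\frac1{2\pi}\int_{\mathbb R}\|(i\omega-M)^{-1}\|^2\,d\omega\le\kappa .$$

Let $P_-$ and $P_+$ be the stable and unstable spectral projections of $M$. Define $\Gamma(t)=e^{Mt}P_-$ for $t>0$ and $\Gamma(t)=-e^{Mt}P_+$ for $t<0$, and set
$$S=\int_{-\infty}^0\Gamma^\top\Gamma\,dt-\int_0^\infty\Gamma^\top\Gamma\,dt .$$
The Fourier transform of $\Gamma$ is $(i\omega-M)^{-1}$, so Plancherel's theorem gives $\|S\|\le\kappa$. Finally,
$$M^\top S+SM=P_+^\top P_++P_-^\top P_-\succeq\tfrac12\mathrm{Id},$$
because $P_++P_-=\mathrm{Id}$. ∎

**Lemma 5.** Under the assumptions of Theorem 4(a), fix $z\in\mathbb R^n$. The probability that a trajectory settles at $z$ and leaves $\mathbb B(z,\delta)$ at some time $t\ge t_0$ is at most $\beta/(2N^2)$.

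*Proof.* Put $\delta'=e^{-\mu t_0}$ and consider a trajectory that settles at $z$. For a recording time $t\in[t_0,T)$ and $t'\in[0,h]$, Grönwall's inequality gives
$$|\dot x(t+t')-\dot x(t)|\le(e^{Lt'}-1)|\dot x(t)|.$$
Since $Lh\le1/2$, it follows that $\frac h2|\dot x(t)|\le|x(t+h)-x(t)|\le2\delta'$. Thus $|\dot x(t_0)|\le4\delta'/h$, and the continuous trajectory stays within $9\delta'<\delta$ of $z$ on $[t_0,T]$.

Apply Lemma 4 to $J=Df(z)$. Suppose that $\dot w=(J+E(t))w$ with $\|E(t)\|\le L\delta\le1/(8\kappa)$. Then $Y(t)=e^{at}w(t_0+t)$ satisfies
$$\frac d{dt}\,Y^\top SY\ \ge\ \tfrac12|Y|^2-2\kappa L\delta|Y|^2\ \ge\ \tfrac14|Y|^2. \tag{13}$$
This applies to the velocity of a trajectory, and to the difference of two trajectories, for as long as they stay in $\mathbb B(z,\delta)$. There are two cases.

*Case 1: $S$ is negative definite.* Take $w=\dot x$. Integrating (13) up to the exit time from the ball gives $\int|Y|^2\le4\kappa|\dot x(t_0)|^2$. By the Cauchy–Schwarz inequality, the length travelled after $t_0$ is at most
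$$\sqrt{2\kappa/a}\,|\dot x(t_0)|\le\sqrt{8\kappa/\mu}\cdot4\delta'/h .$$
By (9), the trajectory never reaches the boundary of $\mathbb B(z,\delta)$. The event in the lemma is therefore empty.

*Case 2: $v^\top Sv\ge0$ for some unit vector $v$.* Take two trajectories that settle at $z$ and whose difference $w$ satisfies $w(t_0)=\ell v$. We have $|w(t_0+t)|\ge e^{-Lt}|\ell|$, so (13) gives
$$\kappa|Y(T-t_0)|^2\ge\frac14\int_0^{1/L}\ell^2e^{-2Lt}\,dt\ge\frac{\ell^2}{16L}.$$
On the other hand, $|Y(T-t_0)|\le e^{\mu T/2}\cdot2e^{-\mu T}$. Hence $|\ell|\le8\sqrt{\kappa L}\,e^{-\mu T/2}$.

The time-$t_0$ states of the trajectories that settle at $z$ thus form a closed set, which meets every line parallel to $v$ in a set of at most this diameter. Lemma 2 with $c=1$, $\Lambda=L$ and $U=\mathbb R^n$ gives $\operatorname{var}(\mathbb P_{t_0})\le e^{Lt_0}(I+n)$. By Lemma 1 and (9), the probability of settling at $z$ is at most $\beta/(2N^2)$. ∎

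*Proof of (a).* For each pair $i\ne l$, condition on trajectory $l$ and apply Lemma 5 to trajectory $i$ with $z=x^l(T)$. By a union bound, with probability at least $1-\beta/2$ every certified trajectory stays in the corresponding ball after $t_0$.

Such a trajectory remains within $2\delta\le2Lh$ of its own state $x^i(T)$ after $t_0$, and within $Lh$ of a recorded state before $t_0$. It is therefore safe. On this event $u$ bounds the number of unsafe samples, and the Clopper–Pearson bound at level $\beta/2$ completes the proof.

*Proof of (b).* If $d=0$, the set $A$ has at most $c$ points, and these are equilibria by invariance. By (R2), $|\dot x(t)|\le Lc^2e^{-\lambda t}$. So each trajectory converges to a point of $A$ and is within $(Lc^2/\lambda)e^{-\lambda t}$ of it at time $t$.

Take $\mu=\min\{\lambda/2,L\}$ and $h\le1/(2L)$ with $3Lh<1/c$. Choose $t_0$ and then $T$ as small as possible, subject to $T\ge t_0+1/L$, to (9), and to
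$$2(Lc^2/\lambda)e^{-\lambda t_0}\le e^{-\mu t_0}.$$
Since $\log\kappa=O(n)$, this gives $T\le C(n+\log(IN/\beta))$.

Any two trajectories with the same limit now settle at each other's final states. At most $c$ trajectories have a limit shared with no other. Hence $u$ is at most $c$ plus the number of trajectories that come closer than $1/c$ to $X_U$.

For $C$ large enough, $c\le\varepsilon N/6$. By (R5) and Chernoff's bound, the second count is at most $\varepsilon N/3$ with probability at least $1-\beta$. Then $u\le\varepsilon N/2$, and $\bar\varepsilon(u,\beta/2,N)\le\varepsilon$ follows as in Step 4 of Appendix B. ∎
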